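# On the Admissibility of Static Mechanisms in Robust Dynamic Mechanism Design

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Balseiro, Kim and Russo (2021; henceforth BKR) study a principal who deals repeatedly with a patient agent. The agent's shocks are i.i.d. from a distribution that only he knows. BKR show that, in a broad class of games, repeating one static mechanism minimizes worst-case regret. Their worst cases are point masses. This leaves open whether a dynamic mechanism could match the static one at point masses and beat it elsewhere.

In this paper, we answer that question, for any number of agents. Call a repeated static mechanism *admissible* if no dynamic mechanism earns at least as much under every distribution and more under some. Our main result is that, under regularity conditions, **a repeated static mechanism is admissible if and only if it is Myerson's mechanism for some independent priors and excludes an interval of low shocks of every agent.**

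Section 2 gives the model. In Section 3, we show that such a mechanism is Bayes optimal among all dynamic mechanisms under a full-support prior over distributions. Section 4 proves the characterization. In Section 5, we sharpen it for one agent to an integral test.

Section 6 contains three applications. The minimax selling mechanism is admissible exactly when the highest value exceeds $e$ times the lowest. The minimax procurement contract of BKR is inadmissible for every power revenue function. The repeated second-price auction without a reserve is inadmissible for every number of bidders $n\ge2$. Section 7 gives extensions, and Section 8 relates the results to earlier work.

## 2 Model

A principal deals with $n\ge1$ agents for $T\ge1$ rounds. In each round, agent $j$ privately observes a shock $\theta_j\in\Theta_j=[a_j,b_j]$, where $a_j<b_j$. Shocks are independent across rounds and agents. Agent $j$ alone knows his distribution $F_j\in\Delta(\Theta_j)$. We give $\Delta(\Theta_j)$ the weak topology.

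In each round, the principal chooses payments $p_j\in\mathbb R$ and an allocation $x$ in a compact convex set $X\subset\mathbb R^n_+$ containing $0$. Agent $j$ receives $\theta_jx_j-p_j$. The principal receives $\sum_jp_j-C(x)$, where $C$ is continuous and convex with $C(0)=0$. Utilities are summed over rounds.

A *dynamic mechanism* $A$ collects messages in Round 0, before any shock is seen, and in every later round. It may randomize and use the whole history. Each agent may quit in Round 0 for utility $0$. We regard as part of $A$ strategies $\sigma_j(F_j)$, measurable in $F_j$, that form a Nash equilibrium with finite expected payments under every profile $F$. For $n=1$, this is the setting of BKR with any rule for breaking ties. Let $\mathrm{Profit}(A,F)$ be the principal's expected utility per round.

A *static mechanism* $S$ is a Borel allocation rule $x(\theta)$, with $x_j$ nondecreasing in $\theta_j$, together with the payments that leave the rents
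$$V_j(\theta)=\int_{a_j}^{\theta_j}x_j(z,\theta_{-j})\,dz .$$
Truthful reporting is an equilibrium of its repetition $S^{\times T}$. Writing $\pi(\theta)$ for the principal's utility, we have $\mathrm{Profit}(S,F)=\mathbb E_F[\pi]$.

We say $A$ *dominates* $S^{\times T}$ if $\mathrm{Profit}(A,F)\ge\mathrm{Profit}(S,F)$ for all $F$, strictly for some $F$. If no $A$ does so, $S^{\times T}$ is *admissible*.

All our upper bounds use one family of deviations. Fix $A$, an agent $j$ and $F_{-j}$. When his own distribution is $F$, let $U(F)\ge0$ be his utility per round, and let
$$y_F(\theta)=\frac1T\sum_{t=1}^T\mathbb E[x_{j,t}\mid\theta_{j,t}=\theta].$$

**Lemma 1.** *For any coupling $(\theta',\theta)$ of distributions $G$ and $F$,*
$$U(G)\ge U(F)+\mathbb E[(\theta'-\theta)\,y_F(\theta)].\tag{1}$$
*In particular, $U$ is Lipschitz in the Wasserstein distance. If $U(G)=\mathbb E_G[V]$ for all $G$, with $V$ continuous, then $y_F(\theta)$ is a subgradient of $V$ on $\Theta_j$ at $F$-almost every $\theta$.*

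*Proof.* An agent with distribution $G$ can draw a fictitious shock $\theta_t$ from its conditional law given his true shock $\theta'_t$, and feed it to $\sigma_j(F)$. Play is then distributed as under $F$. Given $\theta_t$, the true shock is independent of play. So this deviation yields the right side of (1).

For the last claim, fix $q\in\Theta_j$. Let $\theta'=q$ on the set where $V(q)<V(\theta)+(q-\theta)y_F(\theta)$, and $\theta'=\theta$ elsewhere. By (1), that set is $F$-null. Now let $q$ range over a countable dense set. ∎

For $z\in\Theta_j^N$, we write $F_z=\frac1N\sum_i\delta_{z_i}$. These distributions are dense in $\Delta(\Theta_j)$ as $N$ varies.

## 3 Bayes Optimality of Static Mechanisms with Reserves

We first show that the optimality of static mechanisms need not rest on point masses or on a worst-case criterion.

**Definition.** $S$ is a *Myerson mechanism* if there are bounded Borel scores $\varphi_j:\Theta_j\to\mathbb R$ with
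$$x(\theta)\in\arg\max_{x\in X}\Big\{\sum_j\varphi_j(\theta_j)x_j-C(x)\Big\}\quad\text{for all }\theta,$$
where $D_j(\theta_j):=\theta_j-\varphi_j(\theta_j)$ has a positive lower bound on each compact subset of $[a_j,b_j)$, and $D_j(b_j)=0$. It has *binding reserves* if, for every $j$, there is $r_j\in(a_j,b_j)$ such that $x_j(\theta)=0$ whenever $\theta_j<r_j$.

The score $\varphi_j$ is the virtual value of the distribution with survival function $\exp(-\int_{a_j}^{\theta}dz/D_j(z))$ on $[a_j,b_j)$. Thus $S$ is the optimal mechanism of Myerson (1981) for these independent priors.

**Theorem 1.** *Let $S$ be a Myerson mechanism with binding reserves. There is a product prior $\Pi=\Pi_1\times\dots\times\Pi_n$, with full support on $\prod_j\Delta(\Theta_j)$, such that for every $T$ and every dynamic mechanism $A$,*
$$\int\mathrm{Profit}(A,F)\,d\Pi(F)\le\int\mathrm{Profit}(S,F)\,d\Pi(F).$$

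A principal with this prior rules out no open set of distributions, yet gains nothing from learning or from linking rounds. In particular, a mechanism that is never worse than $S^{\times T}$ cannot be better on a nonempty open set.

### 3.1 Proof of Theorem 1

We construct the prior, bound the rents under it, and compare virtual surpluses. In the first two steps, we fix $j$ and $F_{-j}$ and drop the index $j$.

**Step 1.** Let $\xi$ be the inverse of $\theta\mapsto\int_r^\theta dz/D(z)$, held at $b$ if it reaches $b$. Then $\xi$ is Lipschitz, $\xi'=D(\xi)$ almost everywhere, and $\xi(t)\to b$.

Consider a particle that starts at a uniform point $z\in[a,r)$. It waits there for an exponential time with rate $D(z)/(r-z)$, jumps to $r$, and then follows $\xi$. Its mean velocity at every position $\theta$ is $D(\theta)$.

Let $Z(t)$ consist of $N$ independent particles, and let $\tau$ be an independent exponential time with mean one. Draw $N\ge1$ with probability $2^{-N}$, and let $\Pi_j$ be the law of $F_{Z(\tau)}$.

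At time $t$, a particle has positive probability of lying in any open subinterval of $[a,\xi(t)]$. The particles are independent given $\tau$. Hence $Z(\tau)$ has full support in $[a,b]^N$ for each $N$, and $\Pi_j$ has full support.

**Step 2.** Fix $N$. Put $W(z)=U(F_z)$ and $y_i(z)=y_{F_z}(z_i)$. By Lemma 1, $W$ is Lipschitz and
$$W(z')\ge W(z)+\frac1N\sum_iy_i(z)(z_i'-z_i).\tag{2}$$
Between jumps, apply (2) forward and backward in time. This gives $\frac{d}{dt}W(Z)=\frac1N\sum_iy_i(Z)Z_i'$ almost everywhere. When particle $i$ jumps, $W$ rises by at least $y_i(Z)(r-Z_i)/N$, evaluated just before the jump. Its jump rate is $D(Z_i)/(r-Z_i)$. Therefore
$$\mathbb E\,W(Z(t))\ge\mathbb E\,W(Z(0))+\int_0^t\mathbb E\Big[\frac1N\sum_iD(Z_i(s))\,y_i(Z(s))\Big]ds .$$
Define $\Phi_j(F)=U(F)-\mathbb E_F[D\,y_F]$. Integrating against $e^{-t}dt$ and averaging over $N$ gives
$$\int\Phi_j\,d\Pi_j\ \ge\ \mathbb E\,W(Z(0))\ \ge\ 0.\tag{3}$$
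For $S^{\times T}$, both inequalities are equalities, because the allocation vanishes on $[a,r)$ and the rent vanishes on $[a,r]$.

**Step 3.** Profit is surplus less rents. Equivalently, it is the expected virtual surplus $\sum_j\varphi_jx_j-C(x)$ less $\sum_j\Phi_j$. Let $L(F)\ge0$ be the expected shortfall per round of the virtual surplus of $A$ from its maximum. Let $\Delta_j$ be the value of $\Phi_j$ under $A$ minus its value under $S^{\times T}$. Then
$$\mathrm{Profit}(S,F)-\mathrm{Profit}(A,F)=L(F)+\sum_j\Delta_j(F).\tag{4}$$
Each $\Delta_j$ is bounded below. By (3), $\int\Delta_j\,d\Pi_j\ge0$ for every $F_{-j}$. Integrating (4) proves the theorem. ∎

## 4 A Characterization of Admissible Static Mechanisms

We now show that, in smooth environments, both hypotheses of Theorem 1 are necessary.

**Assumption 1.** *The environment and the static mechanism satisfy:*

(i) *$X=[0,\bar x]^n$, and $C$ is strictly convex and continuously differentiable.*

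(ii) *Each $x_j$ is continuous, less than $\bar x$, and not identically zero. For some $c>0$, we have $x_j(\theta_j',\theta_{-j})-x_j(\theta)\ge c(\theta_j'-\theta_j)$ whenever $\theta_j'>\theta_j$ and $x_j(\theta)>0$.*

(iii) *On the closure of $\{x_j>0\}$, the wedge $\theta_j-\partial_jC(x(\theta))$ is positive if $\theta_j<b_j$ and zero if $\theta_j=b_j$.*

Part (ii) says that the shocks that are served are separated. Part (iii) is the usual downward distortion, with none at the top. It holds for an interior maximizer of conditional virtual surplus under any continuous positive joint density, correlated or not. The wedge is then the conditional inverse hazard rate.

**Theorem 2.** *Suppose Assumption 1 holds, and fix any $T\ge1$. Then $S^{\times T}$ is admissible if and only if $S$ is a Myerson mechanism with binding reserves.*

For example, let $n=2$, $\Theta_j=[a,1]$, $\bar x>1$ and $C(x)=|x|^2/2$. Take $x_j=(\theta_j-(1-\theta_j)h(\theta_{-j}))_+$, with $h$ continuous and positive. Its repetition is admissible exactly when $h$ is a constant greater than $a/(1-a)$.

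The dominating mechanisms are explicit. Except in one boundary case, identified in Step 4, their total gain is linear in $T$ at every profile of full-support distributions.

### 4.1 Proof of Theorem 2

Steps 1 and 2 prove sufficiency by upgrading Theorem 1 from almost every profile to every profile. Steps 3 and 4 prove necessity.

**Step 1.** Let $S$ be a Myerson mechanism with binding reserves. Fix $j$ and $F_{-j}$. Let $\hat x$ and $\hat V$ be the averages of $x_j$ and $V_j$ over $\theta_{-j}$. Suppose that
$$\int\Delta_j\,d\Pi_j=0,\quad\text{and}\quad y_{F_j}=\hat x\ \ F_j\text{-a.s. for }\Pi_j\text{-a.e. }F_j.\tag{5}$$
We claim that $\Delta_j=0$ for every $F_j$.

Fix $N$ and let $\hat W(z)=\frac1N\sum_i\hat V(z_i)$, which is continuously differentiable. By (2), $W$ is convex. By (5), it has $\nabla\hat W$ as a subgradient on a dense set. Hence $\nabla W=\nabla\hat W$ at every interior point where $W$ is differentiable, so the Lipschitz function $W-\hat W$ is constant. Equality in (3) gives $W(Z(0))=0=\hat W(Z(0))$ almost surely. The constant is therefore zero.

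By density, $U(F_j)=\mathbb E_{F_j}[\hat V]$ for all $F_j$. Lemma 1 then gives, almost surely, $y_{F_j}=\hat x$ on $(a_j,b_j)$ and $0\le y_{F_j}\le\hat x=0$ at $a_j$. Since $D_j(b_j)=0$, the claim follows.

**Step 2.** Suppose $A$ is never worse than $S^{\times T}$. We prove the following by induction on the size of a set $J$ of agents:

> For every $F_J$ and every $k\notin J$, for almost every profile of the agents outside $J\cup\{k\}$, we have $\Delta_k=0$ for all $F_k$.

Fix $F_J$. The statement for the sets $J\setminus\{j\}$ shows that, for almost every $F_{J^c}$, we have $\Delta_j=0$ for all $j\in J$. This is vacuous if $J$ is empty. By (4),
$$L+\sum_{k\notin J}\Delta_k\le0\quad\text{for almost every }F_{J^c}.$$
Integrate over $F_{J^c}$ and use (3). It follows that $L=0$ almost everywhere, and that $\int\Delta_k\,d\Pi_k=0$ for almost every profile of the remaining agents. Since $C$ is strictly convex, $L=0$ means that $A$ chooses $x(\theta)$ almost surely in every round. So (5) holds for agent $k$ at almost every such profile, and Step 1 completes the induction.

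Taking $J$ to be all agents but $k$ shows $\Delta_k\equiv0$ for each $k$. By (4), $A$ is never better than $S^{\times T}$.

**Step 3.** Now let $S^{\times T}$ be admissible. Suppose that, for some $j$, $\theta_j$ and $\eta,\eta'\in\Theta_{-j}$,
$$x_j(\theta_j,\eta)>0\quad\text{and}\quad\partial_jC(x(\theta_j,\eta))>\partial_jC(x(\theta_j,\eta')).\tag{6}$$
By continuity, there are a neighborhood $O$ of $\theta_j$, disjoint neighborhoods $H,H'$ of $\eta,\eta'$, and numbers $c_1>c_2$ and $\epsilon>0$ with two properties. On $O\times H$, we can lower $x_j$ by up to $\epsilon$ while its marginal cost stays at least $c_1$. On $O\times H'$, we can raise it by up to $\epsilon$ while its marginal cost stays at most $c_2$.

Ask the other agents to report $F_{-j}$ in Round 0. In each round, run $S$, but lower $x_j$ by $\epsilon F_{-j}(H')$ on $O\times H$ and raise it by $\epsilon F_{-j}(H)$ on $O\times H'$. Keep all payments and all other allocations unchanged.

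The other agents' utilities are unaffected, so they are willing to report their distributions truthfully. Each report of agent $j$ gives him the same expected allocation and payment as before. Truthful reporting is therefore an equilibrium. The expected cost per round falls by at least
$$\epsilon(c_1-c_2)\,F_j(O)\,F_{-j}(H)\,F_{-j}(H').$$
This mechanism dominates $S^{\times T}$, so (6) is impossible.

Define the continuous function $\varphi_j(\theta_j)=\min_\eta\partial_jC(x(\theta_j,\eta))$. Then $\partial_jC(x(\theta))\ge\varphi_j(\theta_j)$, with equality when $x_j(\theta)>0$. These are the optimality conditions for maximizing virtual surplus.

Let $r_j=\inf\{\theta_j:x_j(\theta_j,\eta)>0\text{ for some }\eta\}$, which is less than $b_j$. For each $\theta_j\ge r_j$, compactness gives a point $(\theta_j,\eta)$ in the closure of $\{x_j>0\}$. By Assumption 1(iii), $D_j$ is then positive on $[r_j,b_j)$ and zero at $b_j$. On $[a_j,r_j)$, replace $\varphi_j$ by $\min\{\varphi_j,\theta_j-1\}$, which keeps $x_j=0$ optimal. Hence $S$ is a Myerson mechanism.

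**Step 4.** It remains to show $r_j>a_j$. Suppose $r_j=a_j$, and write $[a,b]$ for $\Theta_j$. Some point $(a,\eta^*)$ lies in the closure of $\{x_j>0\}$. If $x_j(a,\cdot)\not\equiv0$, choose $\eta^*$ with $x_j(a,\eta^*)>0$ and let $H$ be a small neighborhood of it. In the boundary case $x_j(a,\cdot)\equiv0$, let $H=\{\eta^*\}$.

By Assumption 1(ii) and continuity, $x_j(\cdot,\eta)$ grows at rate at least $c$ on all of $[a,b]$ for each $\eta\in H$. By Assumption 1(iii), there are $d_0,\delta>0$ such that the marginal surplus $\theta_j-\partial_jC$ stays at least $d_0$ when $\eta\in H$, $\theta_j\le a+\delta$, and $x_j$ is raised by at most $\delta$. Let $d_1$ be the maximum of the marginal surplus on $\Theta_j\times X$, and put $K=d_1/d_0$.

Choose $\bar m\in(0,\delta]$ with $(1+K)\bar m\le b-a$. For $m\in[0,\bar m]$, define
$$\alpha=(a+m-\theta_j)_+,\qquad\beta=(\theta_j-b+K(\bar m-m))_+,\qquad k(\theta_j,m)=\tfrac12(\alpha^2+\beta^2).$$
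At most one of $\alpha$ and $\beta$ is nonzero.

Agent $j$ chooses $m$ in Round 0. In each round, run $S$, except that when $\theta_{-j}\in H$ agent $j$ receives the allocation $x_j+\epsilon(\alpha-\beta)$ and the rent $V_j-\epsilon k$. For small $\epsilon$, this allocation is nondecreasing in $\theta_j$, nonnegative at $a$, and below $\bar x$. It is also the derivative of the rent. So reporting shocks truthfully is optimal. The choice $m=0$ gives nonnegative rent, and the other agents are unaffected.

By independence, it is optimal for agent $j$ to choose the smallest minimizer $m$ of $\mathbb E_{F_j}[k(\theta_j,m)]$, whatever $F_{-j}$ is. When $\theta_{-j}\in H$, the principal gains at least
$$\epsilon(d_0\alpha-d_1\beta+k)=\epsilon(d_0\,\partial_mk+k).$$
We have $\mathbb E[\partial_mk]\ge0$. This follows from optimality if $m<\bar m$, and from $\beta=0$ if $m=\bar m$. Her expected gain per round is therefore at least
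$$\epsilon\,F_{-j}(H)\min_m\mathbb E_{F_j}[k(\theta_j,m)]\ \ge\ 0 .$$
This is positive when $F_{-j}(H)>0$ and the support of $F_j$ contains $a$ and $b$, which contradicts admissibility. ∎

## 5 An Integral Test for a Single Agent

The applications in BKR have linear costs or unbounded marginal surplus, so they fall outside Assumption 1. We cover them with a finer criterion for $n=1$. Write $s(\theta,y)=\theta y-C(y)$, $x_0=x(a)$, $x_1=x(b)$ and $r=\inf\{\theta:x(\theta)>0\}$.

**Assumption 2.** *The environment and the static mechanism satisfy:*

(i) *$X=[0,\bar x]$, and $C$ is continuously differentiable on $(0,\bar x]$.*

(ii) *The rule $x$ is continuous, $x_0<x_1$, and $x_1$ maximizes $s(b,\cdot)$.*

(iii) *$D(\theta):=\theta-C'(x(\theta))$ has a positive lower bound on $(r,\theta']$ for each $\theta'<b$.*

The mechanism is equivalent to the price schedule $P(y)=\max_\theta\{\theta y-V(\theta)\}$. On $[x_0,x_1]$, its right derivative is $P'(y)=\max\{\theta:x(\theta)\le y\}$, which is strictly increasing and right-continuous. Define
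$$B(y)=P(y)-ay,\qquad M(y)=P(y)-C(y)-\pi(a),\qquad I(S)=\int_{x_0}^{x_1}\frac{B'(y)}{M(y)}\,dy .$$
If an agent with the lowest shock buys $y$ in place of $x_0$, he loses $B(y)$ and the principal gains $M(y)$. Both vanish at $x_0$. On $(x_0,x_1)$, we have $B'=P'-a>0$ and $M'=D(P')>0$. So only the behavior near $x_0$ determines whether $I(S)$ is finite.

**Theorem 3.** *Suppose Assumption 2 holds, and fix any $T\ge1$.*

1. *If $I(S)=\infty$, then $S^{\times T}$ is admissible. Moreover, if $A$ is no worse than $S^{\times T}$ on some dense set of distributions, then for every $F$ we have $\mathrm{Profit}(A,F)\le\mathrm{Profit}(S,F)$ and $U(F)=\mathbb E_F[V]$.*

2. *Suppose $I(S)<\infty$, $\pi$ is Lipschitz, and for some $\gamma>0$,*
$$\frac{\pi(l)-\pi(\theta)}{l-\theta}\ge\gamma\,\frac{\pi(l)-\pi(a)}{l-a}\quad\text{whenever }a\le\theta<l\text{ and }x(l)\text{ is near }x_0.\tag{7}$$
*Then $S^{\times T}$ is dominated, with strict gain at every $F$ whose support contains $a$ and $b$.*

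*In particular, if $\pi$ is convex and Lipschitz, then $S^{\times T}$ is admissible if and only if $I(S)=\infty$.*

Part 1 applies even if the principal considers only smooth positive densities. In Part 2, she keeps the static prices and asks the agent to commit to a band of quantities. A higher cap comes with a higher minimum purchase.

### 5.1 Proof of Theorem 3, Part 1

Fix $N$ and define $g(z)=\frac1N\sum_iV(z_i)-U(F_z)$, which is Lipschitz on $[a,b]^N$. We show that $g\ge0$, and then that the zeros of $g$ spread to the whole cube.

**Step 1.** For every $z$, there is $y\in X^N$ such that
$$g(z')\le g(z)+\frac1N\sum_i\big[V(z_i')-V(z_i)-y_i(z_i'-z_i)\big]\quad\text{for all }z',\tag{8}$$
$$g(z)+\frac1N\sum_i\big[s(z_i,y_i)-s(z_i,x(z_i))\big]\ge0.\tag{9}$$
To see this, take $F^k\to F_z$ in the dense set. Couple $\theta^k\sim F^k$ with a uniform index $i$ so that $\mathbb E|\theta^k-z_i|\to0$. Let $y$ be a subsequential limit of the vectors $(\mathbb E[y_{F^k}(\theta^k)\mid i])_i$. Applying (1) to the coupling $(z'_i,\theta^k)$ gives (8) in the limit. By Jensen's inequality,
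$$\mathrm{Profit}(A,F)\le\mathbb E_F[s(\theta,y_F(\theta))]-U(F).\tag{10}$$
At $F^k$, the left side is at least $\mathbb E_{F^k}[\pi]$. Applying Jensen's inequality again, conditionally on $i$, gives (9) in the limit.

**Step 2.** If $y$ is a subgradient of $V$ at $\theta$, then
$$s(\theta,y)\le s(\theta,x(\theta)).\tag{11}$$
In the interior, $y=x(\theta)$. At $b$, we use Assumption 2(ii). At $a$, we have $y\le x_0$, and $s(a,\cdot)$ increases on $[0,x_0]$ by Assumption 2(iii).

At a minimizer $z$ of $g$, varying one coordinate in (8) shows that each $y_i$ is a subgradient of $V$ at $z_i$. Then (9) and (11) give $g(z)\ge0$. Hence $g\ge0$ everywhere.

**Step 3.** Fix $y^\circ\in(x_0,x_1)$ and put $\beta_0=B(y^\circ)$. Define $\omega$ on $[0,\beta_0]$ by $\omega(B(y))=M(y)$ for $y\in[x_0,y^\circ]$. Then $\omega$ is increasing, and $I(S)=\infty$ gives $\int_0^{\beta_0}d\beta/\omega(\beta)=\infty$. Also $\omega(\beta)\ge c_0\beta$ for some $c_0>0$, since $M'$ has a positive lower bound there and $B'\le b-a$.

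Suppose $z_i=a$. Move that coordinate to $\theta$ in (8), use $g\ge0$, and maximize over $\theta$. This gives $B(y_i)\le Ng(z)$. For $y\ge x_0$, we have $s(a,y)-s(a,x_0)=M(y)-B(y)\le M(y)$. For $y\le x_0$, this difference is at most zero. Therefore
$$s(a,y_i)-s(a,x_0)\le\omega(Ng(z))\quad\text{whenever }Ng(z)\le\beta_0.\tag{12}$$

**Step 4.** We have $g(a,\dots,a)=-U(\delta_a)\le0$, so $g$ vanishes there. By (8), moving a coordinate from $a$ to any point of $[a,r]$ does not increase $g$.

Let $\xi$ be the inverse of $\theta\mapsto\int_r^\theta dz/D(z)$. Fix a target in $(\{a\}\cup(r,b))^N$. Build a path $z(t)$ from $(a,\dots,a)$ on which each coordinate waits at $a$, jumps to $r$, and follows $\xi$. Choose the departure times so that all coordinates reach their targets together. Coordinates with target $a$ never leave.

The function $\psi(t)=g(z(t))$ does not increase at jumps and is absolutely continuous between them. At almost every $t$ with $N\psi(t)\le\beta_0$,
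$$\begin{aligned}
\psi'&=\frac1N\sum_{i\text{ moving}}D(z_i)\,(x(z_i)-y_i)\\
&\le\frac1N\sum_{i\text{ moving}}\big[s(z_i,x(z_i))-s(z_i,y_i)\big]\\
&\le\psi+\omega(N\psi)\ \le\ (1+1/c_0)\,\omega(N\psi).
\end{aligned}$$
The first step applies (8) forward and backward in time. The second uses concavity of $s(z_i,\cdot)$. The third uses (9) and (12).

Since $\int_0d\beta/\omega(\beta)=\infty$, Osgood's uniqueness lemma shows that $\psi$ stays at zero. So $g$ vanishes at the target. Coordinates in $(a,r]$ are reached by further jumps, and coordinates at $b$ by continuity. Hence $g\equiv0$.

By density, $U(F)=\mathbb E_F[V]$ for all $F$. Lemma 1, (10) and (11) now give $\mathrm{Profit}(A,F)\le\mathbb E_F[\pi]$. ∎

### 5.2 Proof of Theorem 3, Part 2

Let $\ell$ be a Lipschitz constant of $\pi$. Put $\rho=B'/M$ and $K=2\ell/\gamma$. For $y\in[x_0,\bar y]$, define the cap
$$u(y)=x_1-K\int_y^{\bar y}\rho(w)\,dw .$$
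Since $I(S)<\infty$, we can choose $\bar y>x_0$ so close to $x_0$ that $u(x_0)>\bar y$ and (7) holds whenever $x(l)\le\bar y$.

In Round 0, the agent chooses $y\in[x_0,\bar y]$. In each later round, he buys a quantity in $[y,u(y)]$ at the price $P$. Choosing $y=x_0$ guarantees him nonnegative utility. Since $P$ is strictly convex on $[x_0,x_1]$, he buys the point of the band nearest to $x(\theta)$. So he chooses $y$ to minimize the continuous loss
$$\int_{x_0}^y\mathbb E(P'(w)-\theta)_+\,dw+\int_{u(y)}^{x_1}\mathbb E(\theta-P'(w))_+\,dw .$$
On $(x_0,\bar y)$, its right derivative is
$$\mathbb E(P'(y)-\theta)_+-K\rho(y)\,E(y),\qquad E(y):=\mathbb E\big(\theta-P'(u(y))\big)_+.\tag{13}$$

The principal gains $\Gamma=\mathbb E(\pi(P'(y))-\pi(\theta))_+$ from the floor. She loses $\Lambda=\mathbb E(\pi(\theta)-\pi(P'(u(y))))_+\le\ell E(y)$ from the cap. We show that $\Gamma\ge2\Lambda$ at every optimal $y$.

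- If $x_0<y<\bar y$, then (13) is nonnegative. By (7),
$$\Gamma\ge\frac{\gamma}{\rho(y)}\,\mathbb E(P'(y)-\theta)_+\ge\gamma K E(y)\ge2\Lambda .$$
- If $y=\bar y$, then $u(y)=x_1$, so $\Lambda=0$.
- If $y=x_0$, then $E(x_0)=0$, so $\Lambda=0$. Indeed, at $w>x_0$ the derivative (13) is at most $B'(w)(1-KE(w)/M(w))$. If $E(x_0)>0$, this is negative for all $w$ near $x_0$, which contradicts optimality.

The net gain is thus at least $\Gamma/2\ge0$. If the support of $F$ contains $b$, then $E(x_0)>0$, so $y>x_0$. If it also contains $a$, then $\Gamma>0$. Finally, a convex $\pi$ satisfies (7) with $\gamma=1$. ∎

## 6 Applications

We apply the results to the two problems with money studied by BKR, and then to auctions.

### 6.1 Dynamic Selling

One good is sold in each round to a buyer with values in $[a,1]$, where $0\le a<1$. Here $X=[0,1]$ and $C=0$. The single-round minimax regret mechanism $S^*$ has $x(\theta)=(1+\ln\theta)_+$ (Bergemann and Schlag, 2008). By the theorem of BKR, its repetition is minimax among all dynamic mechanisms.

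**Proposition 1.** *For every $T$, the following hold:*

1. *If $a<1/e$, the repetition of $S^*$ is admissible.*
2. *If $a\ge1/e$, there is a mechanism $A$ such that, for every $F$,*
$$\mathrm{Profit}(A,F)=\mathrm{Profit}(S^*,F)+a\big(\ln\mathbb E[\theta]-\mathbb E[\ln\theta]\big).$$
3. *If $a=0$, a mechanism that loses at most $\epsilon$ per round against $S^*$ under every $F$ gains at most $\sqrt{2e\epsilon}+(e-1)\epsilon$ per round under every $F$.*

In Part 2, the mechanism $A$ is minimax and strictly beats $S^*$ at every nondegenerate distribution. Part 3 strengthens the conclusion of BKR for values in $[0,1]$ to a bound at each distribution. We prove it in Appendix A.1.

*Proof of Parts 1 and 2.* If $a<1/e$, then $B'\ge1/e-a$ and $M(y)\le y$. So $I(S^*)=\infty$, and Theorem 3 applies.

If $a\ge1/e$, then $S^*$ charges $\theta+a\ln a$ and leaves the rent $V(\theta)=\theta\ln\theta-a\ln a$. Let the buyer announce a forecast $m\in[a,1]$ in Round 0. In each round, use
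$$x_m(\theta)=1+\ln\theta+\frac a\theta-\frac am,\qquad p_m(\theta)=\theta+a\ln a+a\ln\frac m\theta .$$
The rule $x_m$ is nondecreasing, with $x_m(a)\ge0$ and $x_m(1)\le1$. The rent is
$$V(\theta)-a\Big(\frac\theta m-1-\ln\frac\theta m\Big),$$
and its derivative is $x_m$. So truthful reporting is optimal. The forecast $m=a$ gives nonnegative rent, and the unique best forecast is $m=\mathbb E[\theta]$. Taking the expectation of $p_m$ proves the formula. ∎

### 6.2 Principal-Agent Model with Hidden Costs

The principal buys a quantity $q$ and earns $R(q)$, where $R$ is increasing, strictly concave and smooth for $q>0$, with $R(0)=0$. The agent has a private unit cost. This fits our model with $\theta$ equal to minus the cost, $C=-R$, and any capacity $\bar x$ above the efficient quantities.

Let $w(\theta)=\max_ys(\theta,y)$. Call $S$ *equalizing* if it satisfies Assumption 2 and its regret $w-\pi$ is constant on $[r,b]$. The minimax contract of BKR has this form.

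**Proposition 2.** *The repetition of an equalizing contract is admissible if and only if it shuts down an interval of costs and*
$$\int_0\frac{dq}{R(q)}=\infty .$$
*In particular, it is always inadmissible when $R(q)=q^\alpha$ with $0<\alpha<1$.*

*Proof.* The function $w$ is convex, nondecreasing and Lipschitz. Hence so is $\pi$, and it suffices to evaluate $I(S)$.

Suppose $r=a$. The efficient quantity $q_a$ at $a$ is positive by Assumption 2(iii). Since $\pi(\theta)-\pi(a)=w(\theta)-w(a)\ge q_a(\theta-a)$, we have $B'/M\le1/q_a$. So $I(S)<\infty$.

Suppose $r>a$. Then $x_0=0$, $B'\in[r-a,b-a]$, and $M(q)=R(q)+O(q)$. If $R'(0+)=\infty$, then $M/R\to1$ at zero, so the two integrals converge together. Otherwise $M$ and $R$ are both $O(q)$, and both integrals diverge. ∎

### 6.3 Repeated Second-Price Auctions

One good is sold in each round to $n\ge2$ bidders with values in $[a,b]$, where $a\ge0$. Here $X=\{x\ge0:\sum_jx_j\le1\}$ and $C=0$. Let $W=\mathbb E[\max_i\theta_i]$. Let $W_{-j}$ and $W_{-jk}$ be the same expectation with the indicated bidders removed, an empty maximum being $0$.

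**Proposition 3.** *With any reserve $r\in(a,b)$, the repeated second-price auction is Bayes optimal among all dynamic mechanisms under a full-support prior. Without a reserve, it is dominated by a mechanism whose revenue per round is higher by exactly*
$$(n-1)\min_j\,(W-W_{-j}).$$

The gain is positive whenever each bidder has some chance of having the strictly highest value. With three bidders uniform on $[0,1]$, revenue rises from $1/2$ to $2/3$, and the seller uses no knowledge of the distributions.

*Proof.* For the first claim, apply Theorem 1 with scores equal to $-1$ on $[a,r)$, $0$ on $[r,b)$, and $b$ at $b$.

For the second, let bidders report their distributions in Round 0. Eliminate a bidder $k$ who maximizes $W_{-k}$. Run a second-price auction among the others in each round, and charge each survivor $j$ the fee $W_{-j}-W_{-jk}$ per round.

Given $k$, the fee does not depend on $j$'s report. Truthful bidding is optimal and gives him net utility $W_{-k}-W_{-j}$, evaluated at his true distribution. This formula also holds for $j=k$. A truthful Round 0 report selects the $k$ that maximizes it, and the maximum is nonnegative. So truthful reporting is an equilibrium.

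Revenue is surplus less utilities, which is $\sum_jW_{-j}-(n-1)W_{-k}$. The second-price auction earns $\sum_jW_{-j}-(n-1)W$. Subtracting proves the claim. ∎

## 7 Extensions

We consider other timing and shock processes, finite shock spaces, and allocation without money.

### 7.1 Timing and Arbitrary Shock Processes

Suppose Round 0 allows only a participation decision. The principal can then run $S$ in Round 1 and collect the message there. Every improvement above survives for $T\ge2$, scaled by $(T-1)/T$.

The single-agent improvements also hold for serially correlated shocks. After Round 0, the agent faces one fixed menu. Both parties' utilities therefore depend only on the average of the $T$ marginal distributions, which takes the place of $F$.

### 7.2 Finite Shock Spaces

The need for a reserve comes from the continuum of shocks. Consider any game with finite shock spaces, a finite set of outcomes $o$ over which lotteries are allowed, and utilities $v_j(\theta_j,o)-p_j$ and $u(\theta,o)+\sum_jp_j$.

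**Proposition 4.** *Let $S$ be dominant-strategy incentive compatible and individually rational at every shock profile. Suppose $S$ is optimal among Bayesian incentive compatible, interim individually rational mechanisms for a full-support product prior $f$. Then there is a prior, charging every profile of distributions with rational probabilities, under which $S^{\times T}$ is Bayes optimal among all dynamic mechanisms for every $T$.*

For one agent, the hypothesis holds whenever no static mechanism dominates $S$. This is because a Pareto optimal point of a polyhedron maximizes a strictly positive linear functional. The proposition combines the construction of Carroll (2017) with the deviation in Lemma 1. See Appendix A.2.

### 7.3 Allocation without Monetary Transfers

In the third application of BKR, the agent receives $\theta x$ and the principal receives $(\theta-c)x$, with $\theta\in[0,1]$ and $c\in(0,1)$. Allocating with constant probability $1-c$ is minimax.

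This rule is dominated for $T\ge2$ by a standard budget mechanism, in the spirit of Jackson and Sonnenschein (2007). Let the agent choose allocation probabilities that sum to $(1-c)T$. The principal's utility is then the agent's minus a constant. The agent can copy the constant rule. If $F$ is nondegenerate, he does strictly better by shifting probability from Round 2 to Round 1 when his first shock exceeds the mean.

## 8 Connections to Undominated Mechanisms and Statistical Decision Theory

Undominated static mechanisms are studied by Manelli and Vincent (2007) for the multiple-good monopoly, by Mishra and Patil (2025) for regulation, and by Börgers et al. (2024). Kambhampati (2026) refines maxmin optimality so as to exclude dominated mechanisms. Sanguanmoo (2027) finds an undominated refund contract in sequential screening with known demand. We compare a repeated static mechanism with all dynamic ones, and the answer differs from the static one. In Mishra and Patil (2025), strict downward distortion is the main sufficient condition. Here, scores must also be separable across agents, and the behavior at the lowest shock is decisive.

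The closest method is that of Carroll (2017). He shows that screening several components separately is maxmin optimal when only their marginals are known, by building a joint distribution from the components' dual multipliers. The particle system in Theorem 1 adapts that idea. The new element is the random wait below the reserve. Without it, the particles move together and the prior charges only point masses, as in BKR. Theorem 2 shows that some such exclusion is necessary. Exclusion and bunching are also central to Bayesian multidimensional screening (Armstrong, 1996; Rochet and Choné, 1998).

The ingredients of our other arguments have precedents. Deviations through couplings appear in work on quotas (Jackson and Sonnenschein, 2007; Ball and Kattwinkel, 2023). Round 0 menus are a form of sequential screening (Courty and Li, 2000), and the bands resemble quantity flexibility contracts (Tsay, 1999). Rearranging an allocation while holding interim allocations fixed is familiar from Gershkov et al. (2013). For two bidders, the domination in Proposition 3 is the bundling result of Palfrey (1983). Jehiel et al. (2007) raise expected revenue by mixed bundling under a given prior, and Fullerton and McAfee (1999) auction entry rights. Our improvements hold under all distributions at once.

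Finally, the results parallel classical ones in statistics. Robbins (1951) and Stein (1956) showed that applying a minimax rule separately to many problems can be improved upon. Brown (1971) tied admissibility to recurrence and integral tests, and Gutmann (1982) showed that Stein's phenomenon disappears with finite sample spaces. Proposition 1, Theorem 3 and Proposition 4 are counterparts in mechanism design. We do not have a characterization for continuous multidimensional shocks, or for several agents with general nonsmooth costs.

## A Additional Materials for Sections 6 and 7

### A.1 Proof of Proposition 1, Part 3

Let $g(F)=\mathbb E_F[V]-U(F)$. Since $C=0$, the gain at $F$ is exactly
$$\mathbb E_F[\theta(y_F-x)]+g(F),\tag{14}$$
and it is at least $-\epsilon$ by hypothesis. Steps 1 and 2 of Section 5.1, with $-\epsilon$ on the right of (9), give $g\ge-\epsilon$.

Let $F_\lambda$ be the law of $\lambda\theta$ under $F$, and put $\psi(\lambda)=g(F_\lambda)$ for $\lambda\in[1/e,1]$. This function is Lipschitz. By (1) and (14), almost everywhere,
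$$\lambda\psi'(\lambda)=-\mathbb E_{F_\lambda}[\theta(y_{F_\lambda}-x)]\le\psi(\lambda)+\epsilon .$$
So $(\psi+\epsilon)/\lambda$ is nonincreasing. Since $V=0$ on $[0,1/e]$, we have $\psi(1/e)\le0$. Hence $g(F)\le(e-1)\epsilon$, and any two values of $g$ differ by at most $e\epsilon$.

For $\delta>0$, apply (1) with $\theta'=\min\{(1+\delta)\theta,1\}$. This gives
$$\mathbb E[(\theta'-\theta)y_F]\le\mathbb E[V(\theta')-V(\theta)]+e\epsilon .$$
Extend $V(\theta)=\theta\ln\theta+1/e$ beyond $1$, where its slope is at least $1\ge y_F$. The inequality then remains true with $(1+\delta)\theta$ in place of $\theta'$. Since $V''(\theta)\le1/\theta$, we have $V((1+\delta)\theta)-V(\theta)\le\delta\theta x(\theta)+\delta^2/2$. Therefore
$$\mathbb E_F[\theta(y_F-x)]\le\inf_{\delta>0}\Big\{\frac\delta2+\frac{e\epsilon}\delta\Big\}=\sqrt{2e\epsilon}.$$
Substituting into (14) completes the proof. ∎

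### A.2 Proof of Proposition 4

Write the Bayesian problem as a linear program in outcome lotteries and interim utilities. Take optimal multipliers $\kappa_j(\theta_j)\ge0$ for participation, and $\lambda_j(\theta_j',\theta_j)\ge0$ for the constraint that $\theta_j'$ does not report $\theta_j$. Let $Q_j$ be the Markov generator with rate $\lambda_j(\theta'_j,\theta_j)/f_j(\theta_j)$ from $\theta_j$ to $\theta'_j$.

The coefficients of the interim utilities in the Lagrangian must vanish. This gives $f_j=\kappa_j+f_jQ_j$, so $\kappa_j$ is a probability vector. By strong duality, the optimal value is
$$\mathbb E_f\Big[\max_o\Big\{u(\theta,o)+\sum_j(v_j-Q_jv_j)(\theta_j,o)\Big\}\Big].\tag{15}$$

Since $f_j=\kappa_j(\mathrm{Id}-Q_j)^{-1}$, it is the law of the chain started from $\kappa_j$ and observed at an exponential time $\tau$ with mean one. Define $\Pi_j$ as in Section 3.1, using $N$ independent copies of this chain. Every state is reachable because $f_j>0$. So $\Pi_j$ charges every distribution with rational probabilities. Under $\Pi$, the shocks in each round have law $f$.

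Fix any dynamic mechanism and any $F_{-j}$. By the deviation in Lemma 1, a transition of one coordinate from $z_i$ to $z_i'$ raises $U(F_z)$ by at least
$$\frac1N\,\mathbb E\big[v_j(z_i',o)-v_j(z_i,o)\mid\theta_j=z_i\big].$$
Here $(\theta_j,o)$ is drawn from a uniformly chosen round under $F_z$. Dynkin's formula and $U\ge0$ then show that agent $j$'s expected rent per round is at least $\mathbb E[(Q_jv_j)(\theta_j,o)]$.

The principal's expected utility per round is therefore at most (15). The mechanism $S^{\times T}$ attains this value. ∎
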